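# THE MEMORY NEEDED TO RESOLVE DEGENERACY IN LEMKE'S ALGORITHM BY INDEX RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang proved that the least-index rule prevents circling in Lemke's algorithm for P-matrices and positive semi-definite matrices, and that it can fail for a positive matrix. This paper asks whether any rule of the same kind works in general. An *index rule* is told which variables are basic, driving, blocking and zero, and nothing else about the tableau. It may use memory and random choices.

For problems of order $n$, it is shown that $\Theta(n^3)$ bits of memory are necessary and sufficient for a deterministic index rule to make Lemke's algorithm finite. The lower bound already holds for matrices with positive entries. Breaking ties uniformly at random terminates with probability one for every matrix. However, every randomized index rule with $o(n^3)$ bits needs doubly exponentially many pivots on some problem with a positive matrix. The lower bounds extend to the Lemke–Howson algorithm with a prescribed missing label.

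# PART I

# INDEX RULES WHICH MAKE LEMKE'S ALGORITHM FINITE

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,M)$ asks for vectors satisfying

$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\qquad w^Tz=0 .$$

On a degenerate problem, several variables may tie in the ratio test of Lemke's algorithm [10]. A poor choice among them can cause *circling*, the endless repetition of a sequence of bases [9]. The lexicographic rule prevents this [7], but it consults further columns of the tableau.

In linear programming, Bland's rule [3] prevents circling by comparing indices alone. Chang [4] proved the corresponding result for Lemke's algorithm and the principal pivoting method when $M$ is a P-matrix or is positive semi-definite. Cottle and Chang [5] extended the result for the latter method to sufficient matrices. Chang also gave a positive, hence copositive-plus, matrix of order four on which Lemke's algorithm circles under the least-index rule. He left open why the rule fails in general.

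His example does not exclude a better rule of the same kind. One might rotate the order of the indices, prefer the variable which entered last, or randomize. We treat all such *index rules* together and prove the following.

* Uniformly random tie-breaking stops with probability one on every problem (Corollary 1).
* A deterministic index rule with $O(n^3)$ bits of memory stops on every problem within $2^{O(n^3)}$ pivots (Theorem 2).
* For some $\gamma>0$ and all large $n$, every index rule with at most $\gamma n^3$ bits is defeated by a problem with a positive matrix. A deterministic rule circles, and a randomized rule makes more than $2^{2^{\gamma n}}$ pivots with overwhelming probability (Theorem 3).

Thus the failure in Chang's example cannot be repaired by any small amount of bookkeeping. Up to a constant factor, a finite deterministic index rule needs as much memory as it takes to record the signs of all minors of the data.

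The exponential examples of Murty [14] and of Savani and von Stengel [15] concern the length of nondegenerate paths. The closest precedent for our model is the work of Disser, Loho, Maat and Mosis [6]. They classify simplex rules by the information and memory they use, and prove superpolynomial running times on nondegenerate programs for deterministic index-based rules with a sublinear number of memory states. We know of no earlier bound on the memory needed to make complementary pivoting finite.

Part I contains the positive results and Part II the lower bound.

## 2. A brief review of the algorithm

Let $e$ be the vector of ones and assume $q\not\ge0$. The algorithm works with the system

$$w=q+ez_0+Mz,\qquad (w,z,z_0)\ge0 . \tag{1}$$

**Step 0.** The blocking variables are the $w_k$ for which $q_k$ is least. Exchange one of them for $z_0$, and let its complement be the driving variable.

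**Step 1.** Increase the driving variable. If it is unblocked, stop with a ray. If $z_0$ is among the blocking variables, stop with a solution.

**Step 2.** Exchange one blocking variable for the driving variable. Let the complement of the former be the new driving variable, and return to Step 1.

A *state* is either the initial situation of Step 0 or a pair $(B,x)$. Here $B$ is a feasible basic set consisting of $z_0$ and one member of every complementary pair but one, and the driving variable $x$ belongs to the missing pair. There are at most $\nu=n2^n+1$ states. A state is *terminal* if Step 1 stops there.

The *report* of a state lists the names of its basic variables, its driving variable, its blocking variables, and its basic variables of value zero.

**Definition.** An *index rule with $s$ bits* for problems of order $n$ has a memory with at most $2^s$ possible values and a fixed initial value. At every pivot, tied or not, it receives the report. From the report and the memory value it selects a blocking variable and a new memory value, either deterministically or at random. No restriction is placed on the computation involved.

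The least-index rule and uniformly random choice use no memory. A rule which maintains an ordering of the variables uses $O(n\log n)$ bits.

The usual orientation argument (Todd [17]) remains valid however ties are broken.

**Lemma 1.** The algorithm never stops on the primary ray, the ray of (1) on which $z=0$.

*Proof.* Let $a(x)$ be the column of the variable $x$ in $w-Mz-ez_0=q$. Put $\varepsilon(w_i)=1$ and $\varepsilon(z_i)=-1$. Let $\Delta(B)$ be the determinant whose $i$th column is $\varepsilon(b)a(b)$ if pair $i$ has the basic member $b$, and is $a(z_0)$ if pair $i$ is missing.

Consider a pivot from $(B,x)$ to $(B',x')$. The coefficient $y$ of the leaving column in the expansion of $a(x)$ is positive. Replacing that column and interchanging two columns gives
$$\Delta(B')=\varepsilon(x)\varepsilon(x')\,y\,\Delta(B).$$
Hence $\varepsilon(x)\Delta(B)$ keeps its sign. It equals $1$ after Step 0, and it equals $-1$ in a state which leads out along the primary ray. ∎

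Termination on a ray therefore has its usual meaning. In particular, it shows infeasibility when $M$ is copositive-plus [10].

## 3. Two rules which work for every matrix

### 3.1. Random choice

Random choice is mentioned in [4] as a remedy for degeneracy. To justify it for general $M$, one must show that a bad choice never leads into a set of states with no exit.

**Theorem 1.** For every $(q,M)$, a terminal state can be reached from every state which the algorithm can reach.

*Proof.* Suppose that the set $\mathcal R$ of states reachable from some reachable state contains no terminal state. By making one more pivot, we may assume that $\mathcal R$ does not contain the initial state. Then some admissible pivot leads from a state $u_0\notin\mathcal R$ to a state $u_1\in\mathcal R$.

Replace $q$ by $q+\epsilon\xi$, where $\xi$ is chosen so that $u_0$ remains feasible and its ratio test selects $u_1$. If $u_0=(B,x)$, take a positive combination of the columns of $B$ with a sufficiently small coefficient on the leaving column. If $u_0$ is initial, make the component of $\xi$ in the leaving row strictly least. These conditions are open, so we may also keep $\xi$ off every hyperplane spanned by columns of (1).

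For small $\epsilon>0$ the perturbed problem is nondegenerate. Its feasible bases are feasible for $q$, and its blocking variables are blocking for $q$. Its path $u_0,u_1,u_2,\ldots$ therefore stays in $\mathcal R$ from $u_1$ on and never stops.

In a nondegenerate problem a state has at most one predecessor, which is found by driving the other member of the missing pair. So the first state to be repeated is $u_0$. This contradicts $u_0\notin\mathcal R$. ∎

**Corollary 1.** With uniformly random tie-breaking, the algorithm stops with probability one. The expected number of pivots is at most $\nu n^\nu=2^{2^{O(n)}}$.

*Proof.* From every reachable state it stops within $\nu$ pivots with probability at least $n^{-\nu}$. ∎

### 3.2. A deterministic rule

We use the following bound on sign patterns [12, Theorem 6.2.1]. If $p\ge v\ge2$, then $p$ real polynomials of degree at most $d$ in $v$ variables take at most $(50dp/v)^v$ sign patterns, zero being counted as a sign. It is applied as in the enumeration of real matroids [1].

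**Theorem 2.** There is a deterministic index rule with $O(n^3)$ bits under which the algorithm stops within $2^{O(n^3)}$ pivots on every problem of order $n$.

*Proof.* The *pivot graph* of $(q,M)$ consists of its states together with their blocking sets. A variable is blocking exactly when its pivot entry has the appropriate sign and the exchanged basis is feasible. The graph is therefore determined by the signs of the maximal minors of $[I,-M,-e,q]$. These are at most $4^{n+1}$ polynomials of degree at most $n$ in $n^2+n$ variables. Hence the possible graphs can be listed as $\Gamma_1,\ldots,\Gamma_H$ with $H=2^{O(n^3)}$.

The rule stores a number $i$, initially $1$. On receiving a report, it increases $i$, if necessary, until $\Gamma_i$ contains the current state with the reported blocking set and with a path to a terminal state. It then makes the first pivot of a shortest such path.

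By Theorem 1, $i$ never passes the number of the true graph. While $i$ is unchanged, the distance to a terminal state of $\Gamma_i$ decreases at every pivot. Whether a state is terminal is determined by its blocking set. So there are at most $H\nu$ pivots. ∎

This rule is not intended for computation. Part II shows that its memory requirement is optimal up to a constant factor.

# PART II

# A LOWER BOUND FOR ALL INDEX RULES

## 1. Introduction

We construct problems on which Lemke's algorithm plays a cyclic sequence of $m^3$ rounds, where $m$ is proportional to $n$. In each round the ties select a vertex of a pentagon, and that vertex determines a change in an integer $r$. The algorithm cannot stop until $|r|$ reaches $2^m$.

The five sides of the pentagon are assigned to variables by a hidden permutation, one for each round. The order in which the sides appear depends on the sign of $r$. As a result, a rule which does not know the permutation is driven towards $r=0$ from both directions. It may learn the permutation afterwards, but with too little memory it cannot retain enough of this information for the next cycle.

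Three known tools are used: the orientation of piecewise linear paths (Eaves and Scarf [8]), the production of many oscillations by repeated folding (see Telgarsky [16]), and the extraction of bits from the weights of a piecewise linear network (see Bartlett, Harvey, Liaw and Mehrabian [2]).

## 2. Piecewise linear equations as complementarity problems

Write $x_+=\max(x,0)$. A *circuit* in the variables $(u,t)\in\mathbb R^4\times\mathbb R$ is a finite sequence of *gates*. Gate $g$ has an *input* $p_g$, affine in $(u,t)$ and the outputs of earlier gates, and the *output* $(p_g)_+$. The circuit defines a map $F(u,t)\in\mathbb R^4$ which is affine in $(u,t)$ and all the outputs. An absolute value, or a maximum or minimum of two terms, costs one gate.

A *pattern* $S$ declares each gate to be *on* (output $p_g$) or *off* (output $0$). It turns the inputs and $F$ into affine functions $p_g^S$ and $F^S$ of $(u,t)$. Put $J^S=\partial F^S/\partial u$. The pattern is *compatible* with a point if $p_g^S\ge0$ there for the gates which are on, and $p_g^S\le0$ for the others. In that case it gives the true values of the circuit.

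**The walk.** Start from a zero of $F$ with a compatible pattern $S$ such that $\det J^S\ne0$. Move along the line $F^S=0$, with $t$ increasing if $\det J^S>0$ and decreasing otherwise, as far as $S$ remains compatible. The move may have length zero. The gates whose inputs would next take the wrong sign are *blocking*. Switch one of them and repeat.

The *report* of a move consists of the pattern, the gate last switched, the blocking gates, and the gates with zero input at the start of the move.

**Lemma 2.** Let a rational circuit have $G$ gates. Let $(u^0,t^0)$ be a rational zero of $F$ with a compatible pattern $S_0$ such that $\det J^{S_0}>0$, and let $\mathcal B$ be a bounded set containing this point. One can add a gate, without changing any $J^S$ or any value for $t\ge t^0$, so that the following holds.

There is a rational problem $(q,M)$ of order $G+5$, with all entries of $M$ positive, on which Lemke's algorithm performs the walk from $(u^0,t^0)$. It does so without stopping as long as the walk stays in $\mathcal B$ and its matrices $J^S$ are nonsingular. The reports of the two processes correspond under a naming of the variables which depends only on $S_0$.

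*Proof.* For each gate introduce complementary variables $x_g,\bar x_g$ and the equation $x_g-\bar x_g=p_g$. Add the equations $f=F$, and regard $u_i+\Lambda$ and $f_i$ as complementary. Here $\Lambda$ is so large that $u_i+\Lambda>0$ on $\mathcal B$.

A pattern $S$ corresponds to the complementary set consisting of the $u_i+\Lambda$, the $x_g$ of the gates which are on, and the $\bar x_g$ of the others. This set is basic exactly when $J^S$ is nonsingular. Solving for the set belonging to $S_0$ gives
$$w=q'+d\theta+M'z,\qquad \theta=t^0-t,\qquad q'\ge0 .$$

Add a first gate with input $\theta$ and equation $w_*=\theta+z_*$. Add $\mu w_*e$ to the right side above, where $d+\mu e>0$. This amounts to adding multiples of the new output to the gate inputs and to $F$. It changes no $J^S$, and it changes no value when $t\ge t^0$.

The coefficients of $\theta$ are now positive. After positive row scaling, the enlarged system is $w=q''+e\theta+M''z$. Set
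$$M=M''+\alpha ee^T,\qquad q=q''-\Lambda'e,\qquad z_0=\theta+\Lambda'-\alpha e^Tz .$$
Choose $\alpha$ so that $M$ is positive. Then choose $\Lambda'$ so that $q<0$ and $z_0>0$ at all zeros of $F$ in $\mathcal B$. We obtain system (1), and its primary ray ends at $(u^0,t^0)$. Within $\mathcal B$ only gate variables can block, and a complementary pivot switches one gate.

It remains to check the direction of motion. If $S$ and $S'$ differ only at $g$, then $p_g^S=p_g^{S'}$, and $F^{S'}-F^S$ is a fixed vector times $p_g^S$. Hence $(F^S,p_g^S)$ and $(F^{S'},p_g^{S'})$ have the same Jacobian determinant with respect to $(u,t)$. For either pattern, this determinant equals $\det J$ times the derivative $dp_g/dt$ along its line.

The complementary pivot rule makes $p_g$ continue through zero in the same direction. So the product of the signs of $dt$ and $\det J$ is preserved. It is positive on the primary ray. ∎

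## 3. The construction

Let $m$ be large, $K=m^3$ and $N=2^m$. A *key* is a sequence $\sigma_0,\ldots,\sigma_{K-1}$ of permutations of $\{0,\ldots,4\}$. We define a circuit with $O(m)$ gates in the variables $u=(\eta,\pi_1,\pi_2,r)$ and $t$. Only its coefficients depend on the key.

An absolute integer constant $\beta>2$ will be fixed in Lemma 4. Put $D=10^5(2\beta)^m$.

### 3.1. The clock

A *step* is an interval of $t$ between consecutive integers. Round $\kappa$ is the interval $[\kappa Q,(\kappa+1)Q]$, where $Q$ is an even constant and $0\le\kappa<K$. Put $T=KQ$.

The circuit has a constant number of *controls*. Each is a $Q$-periodic function of $t$ which is affine on steps and equals $0$ or $1$ at integers. All controls vanish in the first and last steps of a round. In every other step exactly one control is *raised* from $0$ to $1$ or *lowered* from $1$ to $0$. The order is given in Section 3.4.

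On $|x|\le2^pQ$, the function $\operatorname{dist}(x,Q\mathbb Z)$ is obtained from $|x|$ by the folds $x\mapsto x-2(x-h)_+$ with $h=2^{p-1}Q,\ldots,Q/2$. Each control is a linear combination of the functions
$$\delta_i(t)=(1-\operatorname{dist}(t-i,Q\mathbb Z))_+,\qquad 0\le i<Q .$$
So the controls cost $O(\log m)$ gates on $[-1,T+1]$.

The function $(t-\sum_i i\delta_i(t))/Q$ equals $\kappa$ throughout round $\kappa$, except in its last step. From it we compute the indices $a,b,j\in\{1,\ldots,m\}$ defined by
$$\kappa=(j-1)m^2+(b-1)m+(a-1).$$
This takes $O(m)$ gates. Indeed,
$$j-1=\sum_{i=1}^{m-1}\big[(\kappa-im^2+1)_+-(\kappa-im^2)_+\big],$$
and $b$ is obtained in the same way from the remainder.

Inside any step other than the last of a round, every clock gate has an input which is either identically zero or nowhere zero.

Finally, each control $C(t)$ is passed to the rest of the circuit as $(C(t)-\eta)_+$. It is thus unchanged when $\eta=0$ and suppressed when $\eta=1$.

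### 3.2. Amplifiers

Suppose that one bit is given for each triple $(a,b,j)$. Put $X_{ab}^{(m+1)}=1/2$, and for $j=m,\ldots,1$ put
$$X^{(j)}_{ab}=\begin{cases}X^{(j+1)}_{ab}/\beta&\text{if bit }(a,b,j)\text{ is }0,\\ 1-X^{(j+1)}_{ab}/\beta&\text{if it is }1.\end{cases}$$
Then $X^{(j)}_{ab}$ lies in $(0,1)$ and is within $1/\beta$ of the bit. Also $X^{(j+1)}_{ab}=f(X^{(j)}_{ab})$, where $f(x)=\beta\min(x,1-x)$.

An *amplifier* for these bits has its own controls $A_1,A_2,A_3$ and an argument $y\in[1,99]$. Its gates are, for $i=1,\ldots,m$,
$$\begin{aligned}
U_i&=\big(y-D(1-A_1)-D|b-i|\big)_+,\\
V_i&=\Big(\sum\nolimits_k X^{(1)}_{ik}U_k-D(1-A_2)-D|a-i|\Big)_+,\\
W_i&=\big(2h_i-y-D(i+1-j)_+\big)_+,\\
Y_i&=\big(h_i-D(1-A_3)-D|j-i|\big)_+,
\end{aligned}$$
where $h_1=\sum_iV_i$ and $h_{i+1}=\beta(h_i-W_i)$. Its output is $\sum_iY_i$. The auxiliary gates involving only $a,b,j$ are counted with the clock.

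The amplifier is *loaded* by raising $A_1,A_2,A_3$ in that order, and unloaded in the reverse order. The *old bits* are the bits $(a,b,i)$ with $i<j$. They belong to earlier rounds.

**Lemma 3.** With all three controls zero, every amplifier gate has negative input. After each step of loading or unloading, all inputs are nonzero, and their signs depend only on the controls, $a,b,j$ and the old bits. If $y$ is constant during such a step, the same data determine the sequence of switches. The output always lies in $[0,y]$, and equals $X^{(j)}_{ab}y$ when the amplifier is loaded.

*Proof.* We have $0\le h_1\le y$ and $|h_i|\le99(2\beta)^{i-1}$. By the choice of $D$, only $U_b$, $V_a$, $Y_j$ and the $W_i$ with $i<j$ can have nonnegative input. None does when the controls vanish. For $i\le j$ we have $h_i=yf^{i-1}(h_1/y)$.

Raising $A_1$ switches only $U_b$. Raising $A_2$ switches $V_a$, after which $h_1/y$ increases from $0$ to $X^{(1)}_{ab}$. The gate $W_i$ switches whenever $f^{i-1}(h_1/y)$ crosses $1/2$.

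The numbers $x$ with prescribed nonzero signs of $f^{i-1}(x)-1/2$ for all $i<j$ form an interval. The old bits specify which of these intervals contains $X^{(1)}_{ab}$. They therefore determine the crossings and the final signs.

Raising $A_3$ switches only $Y_j$ and gives the stated output. Unloading reverses these events. ∎

### 3.3. The pentagon

Let
$$v_0=(-2,0),\quad v_1=(1,1),\quad v_2=(1,-1),\quad v_3=(1,2),\quad v_4=(1,-2),$$
and $c^*=(4,2,2,3,3)$. The inequalities $v_l^T\pi\le c_l^*$ define a pentagon with vertices $(2,0)$, $(1,\pm1)$ and $(-2,\pm5/2)$. The vertex on sides 1 and 2, namely $(2,0)$, is called *special*.

Put
$$\rho(r)=(2r+3/2)_+-(2r+1/2)_+ .$$
This equals $0$ for $r\le-3/4$ and $1$ for $r\ge-1/4$. With controls $E_1,E_2,E_3$, define
$$E_i^+=(2E_i+2\rho(r)-3)_+,\qquad E_i^-=(2E_i-2\rho(r)-1)_+,$$
and
$$\begin{aligned}c=c^*&-E_1^+(5,3,3,0,0)+E_2^+(0,0,0,10,0)+E_3^+(0,0,0,0,10)\\&-E_1^-(5,0,0,4,4)+E_2^-(0,10,0,0,0)+E_3^-(0,0,10,0,0).\end{aligned}$$

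For an integer $r$, let $I=\{0,1,2\}$ if $r\ge0$, and $I=\{0,3,4\}$ if $r<0$. When all $E_i=1$, we have $c_l=-1$ for $l\in I$ and $c_l\ge12$ otherwise. Lowering $E_1$ opens the triangle with sides $I$. Lowering $E_2$ and $E_3$ brings in the other two sides.

For each pair $k,l\in\{0,\ldots,4\}$, let bit $(a,b,j)$ be $1$ exactly when $\sigma_\kappa(l)=k$. Denote the resulting number $X^{(j)}_{ab}$ by $G_{kl}$. Provide four amplifiers for these bits, making 100 amplifiers in all.

Write $[G_{kl}y]$ for the difference of the outputs of two such amplifiers with arguments $50+y$ and $50$. When both are loaded and $|y|\le49$, this is exactly $G_{kl}y$. With controls $H_0,\ldots,H_4$, define five *side gates* $x_k$ and a vector $\Phi$ by
$$x_k=\Big(\sum_l\big[G_{kl}(v_l^T\pi-c_l)\big]-D(1-H_k)\Big)_+,\qquad \Phi=\sum_{k,l}[G_{kl}x_k]\,v_l .$$
When all amplifiers are loaded and all $H_k=1$, these become
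$$x_k=(\tilde v_k^T\pi-\tilde c_k)_+,\qquad \Phi=\sum_kx_k\tilde v_k,\qquad (\tilde v_k,\tilde c_k)=\sum_lG_{kl}(v_l,c_l). \tag{2}$$

We say that side gate $k=\sigma_\kappa(l)$ has *role* $l$. Its data $(\tilde v_k,\tilde c_k)$ differ from $(v_l,c_l)$ by $O(1/\beta)$. A report shows the name $k$ but not the role.

### 3.4. The equations and the order of the controls

Let $\operatorname{saw}(x)=\operatorname{dist}(x+1/4,\mathbb Z)-1/4$, computed by folding with $O(m)$ gates on $|x|\le3N$. Its values lie in $[-1/4,1/4]$. At an integer it has value $0$ and slope $1$, and none of its gates has zero input.

With further controls $P_0,P_1,P_2,R_1,R_2,L_1,L_2,L_3$, put
$$\chi=\big(3\pi_1-4-D(1-L_2)\big)_+-\big(3\pi_1-5-D(1-L_2)\big)_+,$$
$$\varphi=2L_1-10\chi+(2L_3+2\rho(r)-3)_+ .$$
The components of $F$ are
$$F_\eta=\min(\eta,1-\eta)-(t-T)_+-\big(-t-2\rho(r)+2\rho(r-1)\big)_+, \tag{3}$$
$$F_i=\max\big(\Phi_i-D(1-P_0),\ \pi_i+\tfrac14-DP_i\big)\qquad(i=1,2), \tag{4}$$
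$$F_r=\max\big(\operatorname{saw}(r-\varphi)-1+R_1,\ \operatorname{saw}(r)-R_2\big). \tag{5}$$

Between its first and last steps, every round consists of the following stages. This fixes $Q$.

**Stage 1.** Load the amplifiers one after another. Raise $E_3,E_2,E_1$.

**Stage 2.** Raise $H_0,\ldots,H_4,P_0,P_1,P_2$.

**Stage 3.** Lower $E_1,E_2,E_3$.

**Stage 4.** Raise $R_1,R_2,L_1,L_2,L_3$. Lower $R_2,R_1,L_3,L_2,L_1$.

**Stage 5.** Undo the steps of Stages 3, 2 and 1 in reverse order.

Let $\pi^0=(-1/4,-1/4)$. The initial point is $t=-1$, $\eta=0$, $\pi=\pi^0$, $r=0$. A *sweep* is a passage through the $K$ rounds with $\eta=0$, starting at $t=0$ with $\pi=\pi^0$ and $r$ an integer.

## 4. The behavior of the algorithm

### 4.1. The route

**Lemma 4.** For a sufficiently large absolute constant $\beta$, all large $m$, every key and all choices of blocking gates, the walk has the following route until a sweep starts with $|r|\ge N$. It may circle forever at a point of the route, but every pattern it meets has $\det J^S\ne0$.

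(a) It reaches the start of a sweep with $r=0$. After each sweep it returns to the start of another, with $r$ unchanged during the return.

(b) In Stage 3 there is a tie among the three side gates with roles in $I$. The stage ends with $\pi$ at a vertex of the pentagon given by (2).

* If $r\ge0$, this vertex is special exactly when role 0 is switched off in the tie.
* If $r<0$, it is special only if role 0 is switched off in the tie, and role 3 is switched off in a subsequent tie between roles 3 and 4.

(c) Stage 4 replaces $r$ by $r-8$ if the vertex is special, and by $r+2$ otherwise. It then adds $1$ if the result is nonnegative. No other stage changes $r$.

*Proof.* We follow the walk by induction on its moves. Every move lies in the zero set of $F$. It is enough to determine the sign of $\det J^S$ and the continuation of the solution at each point of the route. Along the route described below, the arguments of the amplifiers and of saw stay in their permitted ranges.

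*The determinant.* The variable $r$ is an integer except while the $L_i$ are being raised. At integers the gates of $\rho(r)$ and $\rho(r-1)$ have nonzero inputs, and both functions are locally constant. During Stage 4, the gates $E_i^\pm$ and the last gate in (3) have negative inputs.

Hence, in every compatible pattern, $F_\eta$ is independent of $\pi$ and $r$, and $F_1,F_2$ are independent of $r$. Thus
$$\det J^S=\frac{\partial F_\eta}{\partial\eta}\cdot\det\frac{\partial(F_1,F_2)}{\partial\pi}\cdot\frac{\partial F_r}{\partial r}.$$
We shall see that the second factor is positive and the third is $1$. So $t$ increases when (3) uses the branch $\eta$, and decreases when it uses $1-\eta$.

*The motion of $\pi$.* We calculate with $(G_{kl})$ replaced by its permutation matrix, and refer to side gates by their roles. The conclusions rest on finitely many strict inequalities for determinants and for slacks at the ends of affine motions. These inequalities do not involve $m$ or $D$. They therefore persist for a sufficiently large fixed $\beta$.

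While $P_0=0$, equation (4) holds $\pi$ at $\pi^0$, with the identity as Jacobian. After Stage 1, the quantity $v_l^T\pi^0-c_l$ is at least $1/4$ for $l\in I$, and less than $-11$ otherwise. So raising the $H_k$ switches on exactly the roles in $I$. Then
$$\Phi=(6\pi_1,2\pi_2)\quad\text{if }r\ge0,\qquad \Phi=(6\pi_1,8\pi_2)\quad\text{if }r<0 .$$
Both components are negative at $\pi^0$, so raising $P_0$ has no effect on $\pi$. Raising $P_i$ increases $\pi_i$ until $\Phi_i=0$, when the maximum in (4) switches. The three side gates keep positive inputs throughout.

From then until these steps are undone, equation (4) is $\Phi=0$. Its Jacobian is $\sum\tilde v_k\tilde v_k^T$, summed over the side gates which are on. No two normals are parallel, so this matrix is positive definite whenever at least two side gates are on. When only one equation in (4) has switched, the determinant is a positive diagonal entry of it.

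If exactly two side gates are on, then $\Phi=0$ forces both inputs to vanish along the entire line of the pattern. Neither gate can block, and $\pi$ is the intersection of the two sides. Consequently at least two gates always remain on. There are three kinds of event.

1. *Opening.* The normals with roles in $I$ have a positive linear dependence, and the three outputs are proportional to its coefficients. As $E_1$ is lowered, they decrease to zero together, at the moment the triangle becomes nonempty. All three gates block. After one is switched off, $\pi$ follows the vertex on the other two sides.

2. *Cutting.* Suppose that a moving side $k$ cuts off the vertex on sides $i,i'$, and that $\pi$ is at this vertex. Gate $k$ is switched on. Since $\tilde v_k$ is a positive combination of $\tilde v_i$ and $\tilde v_{i'}$, increasing $x_k$ decreases both $x_i$ and $x_{i'}$ from zero. These two gates tie. After the choice, $\pi$ follows the corresponding new vertex.

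3. *Reversal.* When side $k$ is withdrawn, the same dependence shows that switching on the missing one of $i,i'$ makes $k$ the only blocking side gate. When the triangle closes, its third gate is switched on and all three outputs increase.

For $r\ge0$, the open triangle has vertices $(2,0)$ and $(-2,\pm4)$. Side 3 cuts off only $(-2,4)$, and side 4 then cuts off only $(-2,-4)$.

For $r<0$, the open triangle has vertices $(3,0)$ and $(-2,\pm5/2)$. Side 1 cuts off only $(3,0)$, the vertex on sides 3 and 4. Switching off role 4 there leads to $(1,1)$, and switching off role 3 leads to $(7/3,-1/3)$. Side 2 cuts off only the latter point, creating $(2,0)$ and $(1,-1)$. This proves (b).

In Stage 4 we have $c=c^*$ whatever the value of $r$, so $\pi$ is constant. Stage 5 withdraws two sides and closes the triangle belonging to the new value of $r$. It then returns $\pi$ to $\pi^0$ and switches off the side gates.

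*The motion of $r$.* When $R_1=R_2=0$, the first branch of (5) is negative, and the second holds $r$ at an integer. When $R_1=R_2=1$, the second branch is negative, and the first holds $r-\varphi$ at an integer. While $R_1$ or $R_2$ changes, both $r$ and $\varphi$ are integers, and $r$ remains fixed.

Raising $L_1$ adds $2$ to $r$. Raising $L_2$ takes $\chi$ from $0$ to $1$ at the special vertex, and leaves it at $0$ elsewhere. Raising $L_3$ adds $1$ exactly when the current value of $r$ is nonnegative. The $L_i$ are lowered after $r$ has been fixed again. This proves (c).

The last gate of $\varphi$ has negative input when $L_3=0$, and $\rho(r)$ is locally constant on the route when $L_3>0$. Every branch of (5) which is used therefore has derivative $1$ with respect to $r$.

*The return.* On $-1\le t\le0$ with $r=0$, equation (3) keeps $\eta=0$. By (c), each sweep ends with $r\ne0$. For such an integer, (3) reads
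$$\min(\eta,1-\eta)=(t-T)_++(-t)_+ .$$
The walk turns at $(t,\eta)=(T+\frac12,\frac12)$ and runs back along $\eta=1$. It turns again at $(-\frac12,\frac12)$ and reaches $(0,0)$. All controls passed to the circuit vanish during this return, so $\pi$ and $r$ are fixed. This proves (a). ∎

### 4.2. What the rule can observe

Assign each report to the round in which its blocking occurs.

**Lemma 5.** Fix the pattern, the gate last switched and the value of $r$ at the start of a sweep, with $|r|<N$. Fix also $\sigma_0,\ldots,\sigma_{\kappa-1}$. Regard each report as a function of the preceding choices of blocking gates.

(a) The reports through round $\kappa$ do not depend on $\sigma_{\kappa+1},\ldots,\sigma_{K-1}$.

(b) Up to and including the three-way tie of round $\kappa$, they depend on $\sigma_\kappa$ only through the set $\sigma_\kappa(I)$.

(c) Suppose that $r<0$ in this round and that role 0 is switched off in that tie. Up to and including the tie between roles 3 and 4, the reports are unchanged when $\sigma_\kappa(3)$ and $\sigma_\kappa(4)$ are interchanged.

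*Proof.* Call the amplifier gates, the side gates, the two gates of $\chi$ and the two maxima in (4) *inner*. Call all other gates *outer*. The inputs of the outer gates, and equations (3) and (5), involve only $t,\eta,r,\chi$, with coefficients independent of the key.

Consider first an integer value of $t$. By Lemma 3 and the proof of Lemma 4, every inner gate has nonzero input, except for the two side gates which hold $\pi$ at a vertex when the polygon is open. Those two never block. The two gates of $\chi$ are both on or both off, so $\chi$ is constant in every compatible pattern. Hence the blocking sets in any sequence of pivots at this point are determined by the outer gates and are independent of the key.

Now consider the interior of a step.

* In the first and last steps of a round, and in the steps of $P_0,R_1,R_2,L_1,L_3$, no inner gate switches and $\chi$ is constant.
* While an amplifier is loaded or unloaded, its argument is constant and only its own gates switch. By Lemma 3, their sequence depends only on earlier permutations. Amplifier gates switch at no other time.
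* In a step of $H_k$, the only possible switch is that of $x_k$. It occurs exactly when $k\in\sigma_\kappa(I)$.
* In a step of $P_1$ or $P_2$, just the corresponding maximum switches.
* In a step of $E_i$, one outer gate switches at the midpoint. In Stage 3 and its reversal, there is also at most one of the three kinds of event described in the proof of Lemma 4. It lies strictly inside the half of the step in which $c$ changes. Its occurrence and its blocking sets are determined by the sign of $r$ and the roles of the gates which are on.
* In a step of $L_2$, nothing switches unless the vertex is special. In that case $\chi$ runs between $0$ and $1$ at speed $D$, strictly inside the step. The key affects only the time at which this motion begins. Since no clock gate switches inside the step, the order of the switches is unaffected.

This list also determines which inputs vanish at each event. So the reports involve the key only through old bits and through the names $\sigma_\kappa(l)$ of the side gates. This gives (a).

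Before the three-way tie, side gates switch only in the steps of the $H_k$, and the tie itself has blocking set $\sigma_\kappa(I)$. This gives (b).

In case (c), the gates with roles 3 and 4 both remain on with zero input until role 1 is switched on. They then block together. The reports treat the two alike, which gives (c). ∎

### 4.3. The drift of $r$

Fix an index rule. A *configuration* consists of a compatible pattern at the start of a sweep, a gate named as last switched, the value of $r$, and a memory value. All controls vanish at the start of a sweep, so the set of configurations does not depend on the key.

**Lemma 6.** There are absolute constants $\lambda>0$ and $\vartheta<1$ with the following property. Fix a configuration with $8K<|r|<N$, and choose the permutations of the key independently and uniformly. Let $r'$ be the value at the end of the sweep. Put $Z=\exp(\lambda(|r'|-|r|))$ if the sweep is completed, and $Z=0$ otherwise. Then $\mathbb E Z\le\vartheta^K$.

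*Proof.* A round changes $r$ by at most $8$, so its sign is constant throughout the sweep. Condition on the random choices used by the rule, on $\sigma_0,\ldots,\sigma_{\kappa-1}$, and on the set $\sigma_\kappa(I)$. By Lemma 5, these determine whether the three-way tie of round $\kappa$ is reached and which gate is chosen there. The role of that gate is uniform on $I$.

If $r>0$, the special vertex is selected with probability $1/3$. The change in $|r|$ is $-7$ in that case and $3$ otherwise.

If $r<0$, role 0 is selected with probability $1/3$. Condition further on this event and on $\sigma_\kappa(1),\sigma_\kappa(2)$. Two equally likely permutations remain. By Lemma 5(c), the rule chooses the same gate for both in the tie between roles 3 and 4, if it reaches that tie. This gate has role 3 for just one of them. So the special vertex has probability at most $1/6$. The change in $|r|$ is $8$ at the special vertex and $-2$ otherwise.

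A round which is not completed contributes the factor zero. Given the earlier rounds, the expected factor contributed by a round is therefore at most
$$\vartheta=\max\Big\{\tfrac13e^{-7\lambda}+\tfrac23e^{3\lambda},\ \ \tfrac16e^{8\lambda}+\tfrac56e^{-2\lambda}\Big\}.$$
Both expressions have value $1$ and derivative $-1/3$ at $\lambda=0$. Hence $\vartheta<1$ for a small fixed $\lambda>0$. Taking conditional expectations over the $K$ rounds in succession proves the lemma. ∎

## 5. The main theorem

**Theorem 3.** There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. For every index rule with at most $\gamma n^3$ bits, there is a rational problem $(q,M)$ of order $n$, with all entries of $M$ positive, such that
$$\Pr\big[\text{Lemke's algorithm stops within }2^{2^{\gamma n}}\text{ pivots}\big]\le2^{-2^{\gamma n}} .$$
If the rule is deterministic, the algorithm circles on this problem.

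*Proof.* Apply Lemma 2 to the circuit of Section 3, with a set $\mathcal B$ containing the routes of Lemma 4. The initial pattern can be taken independent of the key. The resulting order is at most $C_0m$ for an absolute constant $C_0$. Take $m=\lfloor n/C_0\rfloor$, and reach order $n$ by adding gates with constant input $-1$.

By Lemmas 2 and 4, the algorithm cannot stop before a sweep starts with $|r|\ge N$. Every sweep after the first begins with a pivot, since the last gate of (3) switches there. We take its configuration just after the first pivot at that point.

Let the rule have $s$ bits, and let $\Omega$ be the set of configurations with $8K<|r|<N$. Then
$$|\Omega|\le2^n\cdot n\cdot2N\cdot2^s .$$
Since $K=m^3$, we have $|\Omega|\vartheta^K\le1$ when $s\le\gamma n^3$, $\gamma$ is small and $n$ is large.

Sum the bound of Lemma 6 over $\Omega$. It follows that there is a single key for which
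$$\mathbb E[Z\mid\omega]\le1\qquad\text{for every }\omega\in\Omega, \tag{6}$$
where the expectation is now over the random choices of the rule alone. Fix this key. Since (6) covers every memory value and every pattern, it applies whatever the rule has learned in previous sweeps.

Let $r_i$ be the value of $r$ at the start of sweep $i$, with $r_0=0$. Put $\Psi_i=e^{\lambda|r_i|}$ if that sweep is reached, and $\Psi_i=0$ otherwise. Keep $\Psi_i$ constant after the first time that $|r_i|\ge N$.

If $|r_i|\le8K$, then $|r_{i+1}|\le16K$. Together with (6), this gives
$$\mathbb E\Psi_{i+1}\le\mathbb E\Psi_i+e^{16\lambda K}.$$
By Markov's inequality, the probability that $|r_i|\ge N$ for some $i\le k$ is at most
$$(1+ke^{16\lambda K})e^{-\lambda N}.$$
Take $k=\lceil e^{\lambda N/4}\rceil$. For large $m$ we have $16K\le N/4$, so this probability is at most $3e^{-\lambda N/2}$. Every sweep requires a pivot, and $N=2^{\lfloor n/C_0\rfloor}$. The stated bound follows after decreasing $\gamma$ if necessary.

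For a deterministic rule, (6) says that $|r_{i+1}|\le|r_i|$ whenever a sweep with $8K<|r_i|<N$ is completed. Hence $|r_i|\le16K<N$ for every sweep reached, and the algorithm never stops. There are only finitely many states and memory values, so it circles. ∎

Combining Theorem 3 with Theorem 2 and Corollary 1 gives two sharp statements.

**Corollary 2.** The least memory with which a deterministic index rule makes Lemke's algorithm finite on all problems of order $n$ is $\Theta(n^3)$ bits. The worst-case expected number of pivots under uniformly random tie-breaking is $2^{2^{\Theta(n)}}$. Both statements remain true when $M$ is restricted to positive, strictly copositive or copositive-plus matrices.

**Remark 1.** The problem in Theorem 3 must depend on the rule. By Theorem 1, every fixed problem is processed by some memoryless index rule, namely one which follows shortest paths in its pivot graph.

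**Remark 2.** The theorem makes no claim about rules which inspect further signs or numerical entries of the tableau. The lexicographic rule solves each of these problems in at most $n2^n+1$ pivots.

## 6. An extension to the Lemke–Howson algorithm

Index rules for the Lemke–Howson algorithm [11] are defined as in Part I, with the report covering the tableaux of both players. The following reduction uses the imitation games of McLennan and Tourky [13].

**Corollary 3.** Let $n$ be sufficiently large, and prescribe a missing label. For every index rule with at most $\gamma n^3$ bits, there is an $(n+1)\times(n+1)$ bimatrix game on which the conclusions of Theorem 3 hold for the Lemke–Howson algorithm.

*Proof.* By symmetry, assume that the missing label is strategy $0$ of the row player. Given $(q,M)$, consider nonnegative solutions of
$$w=hq+ez_0+Mz,\qquad z_0+\alpha(h+e^Tz)=1 .$$
For large $\alpha$, these equations have the form $(z_0,w)=e-C(h,z)$ with $C$ positive. They describe one best-response polytope of the game whose payoff matrices are the identity and $C^T$. The other polytope is a unit cube.

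The Lemke–Howson algorithm starts by increasing $h$. Its pivots in the cube have no ties. Each changes one coordinate, and causes the complement of the variable which last left the first tableau to enter it.

While $h>0$, division by $h$ identifies the first polytope with the feasible set of (1). This identification preserves edges, zero variables and blocking sets. So the pivots in the first tableau are those of Lemke's algorithm until it stops.

The report of each cube pivot is determined by the preceding pivot. The given rule therefore induces an index rule for Lemke's algorithm with the same memory, independently of $(q,M)$. Apply Theorem 3 to that rule. ∎

# BIBLIOGRAPHY

[1] N. ALON, "The number of polytopes, configurations and real matroids," *Mathematika* 33 (1986), 62–71.

[2] P. L. BARTLETT, N. HARVEY, C. LIAW and A. MEHRABIAN, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research* 20 (2019), no. 63.

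[3] R. G. BLAND, "New finite pivoting rules for the simplex method," *Mathematics of Operations Research* 2 (1977), 103–107.

[4] Y.-Y. CHANG, "Least-index resolution of degeneracy in linear complementarity problems," Technical Report 79-14, Department of Operations Research, Stanford University, 1979.

[5] R. W. COTTLE and Y.-Y. CHANG, "Least-index resolution of degeneracy in linear complementarity problems with sufficient matrices," *SIAM Journal on Matrix Analysis and Applications* 13 (1992), 1131–1141.

[6] Y. DISSER, G. LOHO, M. MAAT and N. MOSIS, "Lower bounds for ranking-based pivot rules," arXiv:2512.16684; preliminary version in *Proceedings of STACS 2026*.

[7] B. C. EAVES, "The linear complementarity problem," *Management Science* 17 (1971), 612–634.

[8] B. C. EAVES and H. SCARF, "The solution of systems of piecewise linear equations," *Mathematics of Operations Research* 1 (1976), 1–27.

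[9] M. M. KOSTREVA, "Cycling in linear complementarity problems," *Mathematical Programming* 16 (1979), 127–130.

[10] C. E. LEMKE, "Bimatrix equilibrium points and mathematical programming," *Management Science* 11 (1965), 681–689.

[11] C. E. LEMKE and J. T. HOWSON, Jr., "Equilibrium points of bimatrix games," *Journal of the Society for Industrial and Applied Mathematics* 12 (1964), 413–423.

[12] J. MATOUŠEK, *Lectures on Discrete Geometry*, Springer, New York, 2002.

[13] A. McLENNAN and R. TOURKY, "Imitation games and computation," *Games and Economic Behavior* 70 (2010), 4–11.

[14] K. G. MURTY, "Computational complexity of complementary pivot methods," *Mathematical Programming Study* 7 (1978), 61–73.

[15] R. SAVANI and B. VON STENGEL, "Hard-to-solve bimatrix games," *Econometrica* 74 (2006), 397–429.

[16] M. TELGARSKY, "Benefits of depth in neural networks," *Proceedings of the 29th Conference on Learning Theory* (2016), 1517–1539.

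[17] M. J. TODD, "Orientation in complementary pivot algorithms," *Mathematics of Operations Research* 1 (1976), 54–66.
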